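# Convergence of Shallow Networks with More Data than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow on one-hidden-layer networks in the mean-field scaling, for $n$ Gaussian inputs in dimension $d$ with balanced binary labels. We prove that, for every fixed ratio $n/d$ and every fixed initialization scale, of order $\log(n)$ neurons suffice for the loss to converge to zero exponentially fast. The result holds for smooth even activations. It also holds for softplus, GELU, SiLU and smoothed ReLU units once a single direction, the difference of the two class means, is projected out of the inputs. In this regime the examples interact strongly, and the proof shows that the neurons interact weakly: they never share a direction, so all examples are fitted at the same pace. This reduces training to independent neurons and one scalar differential equation.

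## 1 Introduction

Neural networks fit even random labels (Zhang et al., 2017). They do so with few neurons, with more examples than input dimensions, and with weights that end far from their initial values. Existing convergence proofs give up at least one of these three features. The lazy regime keeps the weights near initialization (Chizat et al., 2019), and the mean-field theory sends the width to infinity (Chizat and Bach, 2018; Mei et al., 2018).

Dana, Pillaud-Vivien and Bach (2025) give up the second feature. They prove that $\log(n)$ ReLU neurons suffice at any initialization scale when $d\gtrsim n^2$, because the examples then barely interact. They single out the case of $d$ proportional to $n$ as the main open problem, and their experiments show convergence up to $n\approx 30d$. When $n>d$ the Gram matrix of the inputs is singular. Convergence then requires that the neurons stay different from one another, whereas small initializations tend to align them.

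This paper proves global convergence in that regime for smooth activations. Our contributions are the following.

- For any fixed ratio $n/d$ and any fixed initialization scale, gradient flow on both layers of a network with $C\log(n)$ neurons interpolates the data with high probability, at an exponential rate. For ReLU-like activations we remove from the inputs the one direction onto which small neurons align. For even activations the data are left unchanged.
- We describe the whole trajectory. The residual stays proportional to the labels, and each neuron follows its own nonlinear flow, up to errors of order $1/\sqrt p$ for $p$ neurons.
- We check that small initializations are not lazy: the weights grow by an arbitrarily large factor.

We do not settle the question of Dana et al. in its literal form. The nonsmooth ReLU is not covered, and neither are ReLU-like activations without the projection, or real-valued labels.

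## 2 Problem Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\bar v=v/\|v\|$. Scalar functions act entrywise on vectors and matrices.

**Loss function.** The inputs are the columns of $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, and the labels form $Y\in\mathbb R^n$. With neurons $\theta_j=(a_j,w_j)\in\mathbb R\times\mathbb R^d$, let
$$h_\theta(x)=\frac1p\sum_{j=1}^p a_j\sigma(\langle w_j|x\rangle),\qquad L(\theta)=\frac1{2n}\sum_{i=1}^n\big(y_i-h_\theta(x_i)\big)^2 .$$
We set $W=(w_1,\dots,w_p)$ and $F=(h_\theta(x_i))_i$. The residual is $R=Y-F$, with entries $r_i$.

**Gradient flow.** Both layers follow $\frac{d}{dt}\theta=-p\nabla L(\theta)$. With $P_j=\operatorname{diag}(\sigma'(X^Tw_j))$, this reads
$$\dot a_j=\frac1n\langle R|\sigma(X^Tw_j)\rangle,\qquad \dot w_j=\frac{a_j}{n}XP_jR. \tag{1}$$

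**Activation.** We use the fact that the usual smooth versions of the ReLU are even up to a linear term.

**Assumption 1.** *The functions $\sigma$ and $\sigma'$ are Lipschitz, $\sigma$ is not affine, and $z\mapsto\sigma(z)-\sigma'(0)z$ is even.*

This holds for softplus, GELU and SiLU, and for the ReLU convolved with a bounded symmetric density of arbitrarily small support. It also holds for even functions such as $\sqrt{1+z^2}$ and $\cos z$.

**Initialization.** The weights are independent of each other and of the data, with $w_j(0)\sim\mathcal N(0,\frac{s^2}{d}I_d)$ and $a_j(0)$ uniform on $[-b,b]$. The scales $s,b>0$ are arbitrary constants.

**Data.** Let $\Pi_Y=I_n-\frac1nYY^T$.

**Assumption 2.** *The labels $Y\in\{-1,1\}^n$ are fixed and sum to zero. The inputs are $X=\Gamma\Pi$, where $\Gamma\in\mathbb R^{d\times n}$ has independent standard Gaussian entries, and either (a) $\Pi=\Pi_Y$, or (b) $\Pi=I_n$ and $\sigma$ is even.*

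In case (a), the inputs are Gaussian vectors conditioned on the two classes having the same mean. The best linear predictor is then zero. Corollary 1 shows that any Gaussian sample is brought to this form by deleting one direction.

**Dimensions.** We fix any $\alpha\ge1$ and suppose $d/\alpha\le n\le\alpha d$. The case to keep in mind is $p\ll d\ll n$.

### 2.1 Related works

**Convergence of neural networks.** With $n>d$ and nearly as few parameters as examples, interpolation is known in the lazy regime (Montanari and Zhong, 2022; see also Oymak and Soltanolkotabi, 2020). Daniely (2020) fits the signs of random labels with one gradient step, using the absolute value and orthogonal neurons. Mean-field theorems concern the infinite-width limit (Chizat and Bach, 2018; Mei et al., 2018; Petit et al., 2026).

For narrow networks that learn features and labels without structure, the guarantees we know need orthogonal inputs (Boursier et al., 2022; Town et al., 2026), nearly orthogonal inputs (Dana et al., 2025), or linearly independent inputs (Chatterjee, 2022; Chen et al., 2022). Landscape results with $n>d$ treat the quadratic activation (Du and Lee, 2018) or most ReLU activation regions (Karhadkar et al., 2023).

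**The proportional regime.** When $n/d$ is fixed, dynamical mean-field theory describes gradient flow on bounded time intervals (Celentano et al., 2021). Montanari and Urbani (2025) analyze such equations by non-rigorous methods and predict that wide enough networks interpolate noise. To our knowledge, Theorem 1 is the first proof of such a statement at logarithmic width and arbitrary initialization scale.

**Borrowed ideas.** The trajectory-wise Polyak–Łojasiewicz (PL) viewpoint is that of Dana et al. (2025). The flow of independent neurons is the early-alignment dynamics of Maennel et al. (2018) and Boursier and Flammarion (2024). Hajjar and Chizat (2023) use symmetries to simplify mean-field flows. Concentration through Lipschitz dependence on Gaussian disorder is standard for spin glasses (Huang and Sellke, 2022), and Ma et al. (2020) showed the value of controlling each example along a trajectory. Equalizing class means is used to erase linear information by Belrose et al. (2023).

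## 3 Convergence in proportional dimension

### 3.1 Local PL-curvature

Equation (1) gives $\dot R=-MR$, where
$$M=\frac1{np}\sum_{j=1}^p\Big(\sigma(X^Tw_j)\sigma(X^Tw_j)^T+a_j^2P_jX^TXP_j\Big). \tag{2}$$
The local-PL curvature is $\mu(t)=-\dot L/L=2\bar R^TM\bar R$. Each term of (2) has rank at most $d+1$. When $n>d+1$, no single neuron can make $M$ invertible, so a lower bound on $M$ must use the diversity of the gates $P_j$ at all times.

### 3.2 Global convergence

**Theorem 1.** *Suppose Assumptions 1 and 2, and let $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $\alpha,\sigma,s,b,\varepsilon$, such that the following holds whenever $C\log(n)\le p\le d$. With probability at least $1-\varepsilon$ over the data and the initialization, $\theta(t)$ converges to an interpolating network, and for all $t\ge0$,*
$$\frac1C\le\mu(t)\le C,\qquad L(\theta(t))\le2e^{-t/C}.$$

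In particular, if $p/\log(d)\to\infty$, there is no convergence threshold at any finite value of $n/d$. We have not optimized the dependence of $C$ on $\alpha$.

The theorem applies to unconditioned Gaussian samples as follows.

**Corollary 1.** *Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian inputs in $\mathbb R^{d+1}$ with fixed balanced labels in $\{-1,1\}$, and let $v=\sum_iy_i\xi_i$. Initialize and train the hidden weights within the hyperplane $v^\perp$. Then, under Assumption 1, the conclusion of Theorem 1 holds for the data $(\xi_i,y_i)$.*

By (1), a hidden weight close to zero initially moves along $\pm v$. Thus $v$ is the direction of early alignment. Once it is removed, no other direction takes its place (Theorem 2).

**Unit-norm inputs.** To compare with Dana et al. (2025), divide the inputs by $\sqrt d$, multiply the weights by $d^{1/4}$, and use the activation $d^{-1/4}\sigma(d^{1/4}z)$. This slows time by a factor $\sqrt d$, so the curvature becomes of order $1/\sqrt n$, the order they conjecture for orthogonal data. In these units our initial weights have norm an arbitrarily small constant times $d^{1/4}$, while theirs have norm of order one.

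### 3.3 Sketch of Proof

**(i).** First freeze the residual at $Y$. The neurons then evolve independently, and the correlation of the network with $Y$ increases at a rate bounded below. This flow commutes with $w\mapsto-w$, so the neurons have no common direction and $\|W\|=O(1)$.

**(ii).** When $\|W\|=O(1)$, each prediction is an $O(1/\sqrt p)$-Lipschitz function of the Gaussian variables. The examples are exchangeable, so they all receive nearly the same margin. Hence the true residual stays proportional to $Y$, and the true flow follows the frozen one after a change of time.

**(iii).** A fixed fraction of the neurons have small output weights and move little. They keep $M$ invertible, provided that no single example sees their gates change much.

**(iv).** Steps (ii) and (iii) need bounds on every example, and the dynamics gives bounds on average over the examples. Concentration shows that a given example is the first to break its bound with probability $e^{-\Omega(p)}$. A union bound then gives the width $\log(n)$.

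## 4 Weakly Interacting Neurons

### 4.1 Reduction to a scalar equation

Let $G(w)=\frac1n\sum_iy_i\sigma(\langle w|x_i\rangle)$. The **free flow** $\theta^*(\tau)$ starts at $\theta(0)$ and solves (1) with $Y$ in place of $R$:
$$\partial_\tau a_j^*=G(w_j^*),\qquad\partial_\tau w_j^*=a_j^*\nabla G(w_j^*). \tag{3}$$
Stars denote quantities computed along this flow. Its correlation with the labels is $\Phi(\tau)=\frac1p\sum_ja_j^*G(w_j^*)$. Define a clock by
$$\dot\tau(t)=c(t):=1-\Phi(\tau(t)),\qquad\tau(0)=0. \tag{4}$$

**Theorem 2.** *On the event of Theorem 1, for all $t\ge0$,*
$$\frac{\|R(t)-c(t)Y\|}{\sqrt n}\le\frac{C}{\sqrt p}e^{-t/C},\qquad\max_j\|\theta_j(t)-\theta_j^*(\tau(t))\|\le\frac C{\sqrt p},\qquad\|W(t)\|\le C.$$

The learning curve is therefore close to $\frac12c(t)^2$, and the trained network is close to the free flow stopped when $\Phi=1$. The last bound says that $\frac1p\sum_j\langle w_j(t)|e\rangle^2\le C^2/p$ for every unit vector $e$.

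### 4.2 Training is not lazy

**Proposition 1.** *In the setting of Theorem 1, suppose that $\sigma''(0)$ exists and is nonzero. There is $c_0>0$, depending only on $\alpha$ and $\sigma$, with the following property. If $b=s\le c_0$ and $C$ is large enough, then with probability at least $1-2\varepsilon$,*
$$\frac1p\sum_j|a_j(0)|\,\|w_j(0)\|\le3s^2,\qquad\frac1p\sum_j|a_j(\infty)|\,\|w_j(\infty)\|\ge c_0,$$
*and at least a quarter of the neurons satisfy $\|w_j(\infty)-w_j(0)\|\ge c_0\|w_j(0)\|$.*

## 5 Conclusion

Logarithmic width and an arbitrary initialization scale are compatible with global convergence even when the examples far outnumber the dimensions. Near-orthogonality of the data can be replaced by near-orthogonality of the neurons, which a sign symmetry preserves during training.

**Future Directions.** Without the projection, ReLU-like neurons acquire a common component and step (ii) fails. The nonsmooth ReLU would need a replacement for our Lipschitz estimates. With real-valued labels, the residual is no longer confined to a line. Finally, parameter counting allows a width linear in $n/d$, which our constants do not reach.

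## Organization of the Appendix

Section A.1 fixes conventions and tools. Sections A.2 to A.4 treat the initialization, the deterministic stability estimates and the free flow. Section A.5 proves both theorems, and Section A.6 proves the remaining statements.

## A Proofs

### A.1 Conventions and tools

The letter $K$ denotes constants that depend only on $\alpha,\sigma,s,b,\varepsilon$ and may change from line to line. The constant $C$ of Theorem 1 is chosen last. Since $C\log(n)\le p\le\alpha n$, we may take $n$ and $p$ as large as needed. Let $\Lambda=2+\sqrt\alpha$, and let $\ell$ be a Lipschitz constant of both $\sigma$ and $\sigma'$.

Let $Z=X^TW\in\mathbb R^{n\times p}$, with rows $z_i$, and put
$$S=\sigma'(Z)-\sigma'(0),\qquad H=\operatorname{diag}(R)\,\sigma'(Z)\operatorname{diag}(a).$$
For any triple $(\Gamma,\theta,R)$, whether or not $R$ is the true residual, equations (1) and (2) define
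$$\dot a=\tfrac1n\sigma(Z)^TR,\quad\dot W=\tfrac1n\Gamma\Pi H,\quad\dot Z=X^T\dot W,\quad MR=\tfrac1p\big[\sigma(Z)\dot a+(\sigma'(Z)\odot\dot Z)a\big]. \tag{5}$$
In both cases of Assumption 2 we have $\sigma'(0)\Pi=\sigma'(0)\Pi_Y$. Therefore
$$\Pi H=\sigma'(0)(\Pi_YR)a^T+\Pi\operatorname{diag}(R)\,S\operatorname{diag}(a). \tag{6}$$
For the same reason $G$ is even. Since the labels sum to zero, $G(0)=0$.

If $\|\Gamma\|\le\Lambda\sqrt n$, then $\nabla G$ is bounded by $\Lambda\ell$ and is $\Lambda^2\ell$-Lipschitz, and
$$\|\dot\theta_j\|\le K(1+\|\theta_j\|)\frac{\|R\|}{\sqrt n},\qquad\|X^T\dot w_j\|\le\Lambda^2\ell\,|a_j|\,\|R\|. \tag{7}$$
If moreover all neurons have norm at most $K$, then $\|\sigma(Z)\|_F\le K\sqrt{np}$ and $\|M\|\le K$.

Besides standard Gaussian and Hoeffding tail bounds, we use four facts.

- **(F1)** Two sets at distance $D$ in a standard Gaussian space satisfy $\mathbb P(A)\mathbb P(A')\le e^{-D^2/4}$ (Maurey, 1991).
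- **(F2)** If $\psi$ is $\eta$-Lipschitz on a set $\Omega$ of Gaussian measure at least $1/2$, then $\operatorname{Var}(\psi\mid\Omega)\le2\eta^2$. To see this, extend $\psi$ to a Lipschitz function and apply the Poincaré inequality.
- **(F3)** Consider $m$ i.i.d. positive semidefinite $n\times n$ matrices of norm at most $B$ and mean $\succeq2\kappa I$. Their average is $\succeq\kappa I$ with probability at least $1-ne^{-m\kappa/(4B)}$ (Tropp, 2012).
- **(F4)** If $V(t)$ is a locally Lipschitz matrix with rows $v_i(t)$, then Minkowski's inequality gives $\big(\sum_i\sup_{t\le T}\|v_i(t)\|^2\big)^{1/2}\le\|V(0)\|_F+\int_0^T\|\dot V\|_F\,dt$.

Given $a(0)$, all the randomness lies in the standard Gaussian vector $\zeta=(\Gamma,\sqrt d\,W(0)/s)$. Permuting the columns of $\Gamma$ within each class preserves its law and only relabels the examples. We call a set of values of $\zeta$ **symmetric** if it is invariant under these permutations.

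**Lemma 1.** *Let $\Omega$ be symmetric. Let $q_1,\dots,q_n\ge0$ be functions on $\Omega$ that are permuted along with the examples and satisfy $\sum_iq_i^2\le n$. Then $\mathbb P(\Omega\cap\{q_i\le2\})\ge\mathbb P(\Omega)/2$ for every $i$.*

*Proof.* At each point of $\Omega$, at most $n/4$ indices have $q_i>2$. The probability of $\Omega\cap\{q_i>2\}$ is the same for the $n/2$ indices of a class. ∎

### A.2 Initialization

For $\beta\in(0,b/2]$, let $J_\beta=\{j:\beta\le|a_j(0)|\le2\beta\}$.

**Lemma 2.** *There is $\kappa>0$, depending only on $\alpha,\sigma,s$, such that for each fixed $\beta$ and for $C$ large enough, the following event $\mathcal I_\beta$ has probability at least $1-\varepsilon/4$:*

1. *$\|\Gamma\|\le\Lambda\sqrt n$ and $\|W(0)\|\le3s$;*
2. *$\|F(0)\|_\infty\le1$, $\ \|F(0)\|\le K\sqrt{n/p}$, and $\max_j|G(w_j(0))|\le n^{-1/4}$;*
3. *$|J_\beta|\ge\frac{\beta p}{2b}$ and $\frac1{n|J_\beta|}\sum_{j\in J_\beta}P_j(0)X^TXP_j(0)\succeq\kappa I$.*

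*Proof.* Item 1 is the usual bound on Gaussian matrices, since $p\le d$.

For item 2, condition on $W(0)$ with $\|W(0)\|\le 3s$. Each row satisfies $\|z_i(0)\|\le6s\sqrt p$ except with probability $e^{-p/2}$. The $a_j(0)$ are bounded, centered and independent, so Hoeffding's inequality gives the first bound and Markov's inequality gives the second. Given $w_j(0)$, the variable $G(w_j(0))$ is centered because the labels sum to zero. It is also a $K/\sqrt n$-Lipschitz function of $\Gamma$, which gives the third bound.

In item 3, the bound on $|J_\beta|$ is a binomial estimate. For the matrix bound we follow the Hermite argument of Oymak and Soltanolkotabi (2020). Let $h_k(\nu)$ be the $k$-th normalized Hermite coefficient of $z\mapsto\sigma'(\nu z)$. It is continuous in $\nu$. Since $\sigma'$ is bounded and not constant, $h_{k_0}(s)\ne0$ for some $k_0\ge2$. With $\nu_i=s\|x_i\|/\sqrt d$,
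$$\mathbb E\big[P_j(0)X^TXP_j(0)\mid X\big]_{il}=\sum_{k\ge0}\|x_i\|\|x_l\|\,h_k(\nu_i)h_k(\nu_l)\,\langle\bar x_i|\bar x_l\rangle^{k+1}.$$
Each value of $k$ contributes a positive semidefinite matrix, by the Schur product theorem.

With probability tending to one, all entries of $\frac1dX^TX-I$ are at most $d^{-2/5}$ in absolute value. The matrix $(\langle\bar x_i|\bar x_l\rangle^{k_0+1})_{il}$ is then within $O(nd^{-6/5})=o(1)$ of the identity in operator norm. So the expectation above is $\succeq2n\kappa I$ with $\kappa=h_{k_0}(s)^2/(4\alpha)$. We conclude by (F3), conditionally on $X$ and $a(0)$. ∎

### A.3 Stability

**Lemma 3.** *Let $(\Gamma,\theta,R)$ and $(\tilde\Gamma,\tilde\theta,\tilde R)$ be two triples with $\|\Gamma\|,\|\tilde\Gamma\|\le\Lambda\sqrt n$ and with all neurons of norm at most $B$. Suppose that, for some $\rho>0$,*
$$\|\tilde R\|_\infty\le\rho,\qquad\|\tilde W\|\le B,\qquad\|\Pi\tilde H\|\le B\rho\sqrt n. \tag{8}$$
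*Define*
$$u=\frac{\sqrt n\,\|\theta-\tilde\theta\|+\|\Gamma-\tilde\Gamma\|_F}{\sqrt p},\qquad v=\|R-\tilde R\|.$$
*Then, with $K$ depending also on $B$,*
$$\|F-\tilde F\|+\frac{\|Z-\tilde Z\|_F}{\sqrt p}\le Ku,\qquad\frac{\sqrt n\,\|\dot\theta-\dot{\tilde\theta}\|+\|\dot Z-\dot{\tilde Z}\|_F}{\sqrt p}\le K(v+\rho u). \tag{9}$$
*If in addition $\max_i\|\dot{\tilde z}_i\|\le B\rho\sqrt p$, then*
$$\|(M-\tilde M)\tilde R\|\le K\rho u. \tag{10}$$

*Proof.* The identity $Z-\tilde Z=X^T(W-\tilde W)+(X-\tilde X)^T\tilde W$ gives $\|Z-\tilde Z\|_F\le K\sqrt p\,u$. The bound on $F=\frac1p\sigma(Z)a$ follows, using $\|a-\tilde a\|\le\sqrt{p/n}\,u$. Changing one factor at a time,
$$\|\dot a-\dot{\tilde a}\|\le\frac Kn\big(\sqrt{np}\,v+\rho\sqrt n\,\|Z-\tilde Z\|_F\big)\le K\sqrt{p/n}\,(v+\rho u),$$
$$\|H-\tilde H\|_F\le K\big(\sqrt p\,v+\rho\|Z-\tilde Z\|_F+\rho\sqrt n\,\|a-\tilde a\|\big)\le K\sqrt p\,(v+\rho u).$$
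Next,
$$\dot W-\dot{\tilde W}=\tfrac1nX(H-\tilde H)+\tfrac1n(\Gamma-\tilde\Gamma)\Pi\tilde H,\qquad\dot Z-\dot{\tilde Z}=X^T(\dot W-\dot{\tilde W})+(X-\tilde X)^T\dot{\tilde W}.$$
Condition (8) bounds $\|\Pi\tilde H\|$ and gives $\|\dot{\tilde W}\|\le K\rho$. This proves (9).

For (10), take $R=\tilde R$, so that $v=0$. By (5),
$$\begin{aligned}p(M-\tilde M)\tilde R={}&\sigma(Z)(\dot a-\dot{\tilde a})+(\sigma(Z)-\sigma(\tilde Z))\dot{\tilde a}+\big(\sigma'(Z)\odot(\dot Z-\dot{\tilde Z})\big)a\\&+\big(\sigma'(Z)\odot\dot{\tilde Z}\big)(a-\tilde a)+\big((\sigma'(Z)-\sigma'(\tilde Z))\odot\dot{\tilde Z}\big)\tilde a.\end{aligned}$$
We have $\|\dot{\tilde a}\|\le K\rho\sqrt p$ and $\|\dot{\tilde Z}\|_F\le B\rho\sqrt{np}$. By (9), each of the first four terms has norm at most $Kp\rho u$. The $i$-th entry of the last term is at most $K\|z_i-\tilde z_i\|\,\|\dot{\tilde z}_i\|$ in absolute value. Its norm is therefore at most $K\rho\sqrt p\,\|Z-\tilde Z\|_F\le Kp\rho u$. ∎

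**Lemma 4.** *Let $\lambda>0$ and $f\geq 0$. Let $u,v\ge0$ be locally Lipschitz on $[0,T]$ and satisfy, almost everywhere,*
$$\dot u\le K(v+e^{-\lambda t}u),\qquad\dot v\le-3\lambda v+Ke^{-\lambda t}u+f.$$
*Then $u(t)+e^{\lambda t}v(t)\le K'I$, where $I=u(0)+v(0)+\int_0^Te^{\lambda t}f\,dt$ and $K'$ depends only on $K$ and $\lambda$.*

*Proof.* Let $U(t)=\sup_{[0,t]}u$. The second inequality gives $e^{\lambda t}v(t)\le I+\frac K{2\lambda}U(t)$. The first then gives $U(t)\le I+K''\int_0^te^{-\lambda t'}(I+U(t'))\,dt'$. Grönwall's lemma concludes. ∎

### A.4 The free flow

**Lemma 5.** *There are $\gamma,C_1>0$, depending only on $\alpha,\sigma,s,b$, such that on $\mathcal I_{b/2}$ we have $\Phi'(\tau)\ge\gamma$ for all $\tau\ge0$. Moreover, let $\tau_1=2/\gamma$. For each fixed $\beta$ and $n$ large enough,*
$$\beta/2\le|a_j^*(\tau)|\le C_1\beta\qquad\text{for } j\in J_\beta \text{ and } \tau\le\tau_1.$$

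*Proof.* By (3),
$$\Phi'=\frac1p\sum_j\Big(G(w_j^*)^2+(a_j^*)^2\|\nabla G(w_j^*)\|^2\Big)=\frac1nY^TM^*Y.$$
Item 3 of Lemma 2 gives $\Phi'(0)\ge b^2\kappa/16$. By (7), the neurons and their velocities are bounded by a constant on $[0,1]$, so $\Phi'$ is Lipschitz there. Thus $\Phi'\ge b^2\kappa/32$ on $[0,\tau_0]$ for a constant $\tau_0\in(0,1]$. Since $|\Phi(0)|\le bn^{-1/4}$, the value $\Phi(\tau_0)$ is at least a positive constant.

Let $N=\frac1p\sum_j(a_j^*)^2$. Then $N'=2\Phi$, and $\Phi^2\le N\Phi'$ by Cauchy–Schwarz. For $\tau\ge\tau_0$ we get
$$(\Phi^2/N)'=2\Phi\,(N\Phi'-\Phi^2)/N^2\ge0.$$
Hence $\Phi'(\tau)\ge\Phi(\tau_0)^2/N(\tau_0)$, which proves the first claim.

Differentiating (3) gives $\partial_\tau^2a_j^*=\|\nabla G(w_j^*)\|^2a_j^*$. View this as a linear equation with a coefficient in $[0,\Lambda^2\ell^2]$. Then $a_j^*=a_j(0)A_1+G(w_j(0))A_2$, where the fundamental solutions satisfy $1\le A_1\le C_1/3$ and $0\le A_2\le C_1/3$ on $[0,\tau_1]$, for a constant $C_1$. The second claim follows from $|G(w_j(0))|\le n^{-1/4}$. ∎

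By (4), $\dot c=-\Phi'(\tau)c$. On $\mathcal I_{b/2}$ we therefore have
$$0<c(t)\le2e^{-\gamma t},\qquad\tau(\infty)=\int_0^\infty c\,dt\le\tau_1,\qquad\Phi(\tau(\infty))=1. \tag{11}$$

**Lemma 6.** *With probability at least $1-\varepsilon/4$, for all $\tau\le\tau_1$,*
$$\|S^*\|+\|\Pi H^*\|\le K\sqrt n,\qquad\|W^*\|\le K,\qquad\max_i\|\partial_\tau z_i^*\|\le K\sqrt p,$$
*and moreover $\int_0^{\tau_1}\|\Pi_YM^*Y\|^2d\tau\le Kn/p$.*

*Proof.* Condition on $a(0)$, and let $\Omega_0$ be the event in item 1 of Lemma 2. On $\Omega_0$ and for $\tau\le\tau_1$, each free neuron is bounded by $K$ and is a $K$-Lipschitz function of its initial value.

*Operator norms.* Fix $\Gamma$, $\tau$, and unit vectors $e\in\mathbb R^n$ and $e'\in\mathbb R^p$. On $\Omega_0$, the function $\psi=e^TS^*(\tau)e'$ is $K$-Lipschitz in $\sqrt d\,W(0)/s$. Because $G$ is even, replacing $W(0)$ by $-W(0)$ replaces $W^*$ by $-W^*$. As $\sigma'-\sigma'(0)$ is odd, $\psi$ is odd.

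Apply (F1) to $\Omega_0\cap\{\psi\ge x\}$ and its reflection. This shows that the set has probability at most $e^{-x^2/K}$. Take a union bound over $\frac14$-nets of the two spheres, which give at most $9^{n+p}$ pairs, and over a time grid of mesh $p^{-1/2}$. Since $S^*$ is $K\sqrt{np}$-Lipschitz in $\tau$, we obtain $\sup_\tau\|S^*\|\le K\sqrt n$ on $\Omega_0$, outside a set of probability $e^{-n}$.

Let $\Omega_1\subset\Omega_0$ be the symmetric set where this bound holds. Equation (6) with $R=Y$ gives $\|\Pi H^*\|\le K\sqrt n$ there. Integrating (5) then gives $\|W^*\|\le K$.

*Rows.* On $\Omega_1$, condition (8) holds with $\rho=1$. For $\zeta,\tilde\zeta\in\Omega_1$, inequality (9) with $v=0$ and Grönwall's lemma give
$$u(\tau)\le K\|\zeta-\tilde\zeta\|/\sqrt p. \tag{12}$$
Inequality (9), applied to one trajectory at two times, also shows that $\partial_\tau Z^*$ is $K\sqrt{np}$-Lipschitz in $\tau$ for the Frobenius norm. By (7) and (F4), there is a constant $K_0$ such that the functions
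$$q_i=\sup_{\tau\le\tau_1}\frac{\|\partial_\tau z_i^*\|}{K_0\sqrt p}$$
satisfy $\sum_iq_i^2\le n$. By (9) and (12), they are $K/\sqrt p$-Lipschitz on $\Omega_1$. Lemma 1 and (F1) give $\mathbb P(\Omega_1\cap\{q_i\ge3\})\le4e^{-p/K}$. So the symmetric set $\Omega_2=\Omega_1\cap\{\max_iq_i<3\}$ satisfies $\mathbb P(\Omega_0\setminus\Omega_2)\le2/n$.

*Direction of $V=M^*Y$.* Fix $\tau$. By (10) and (12), $V$ is $K/\sqrt p$-Lipschitz on $\Omega_2$. By (F2), each entry $V_i$ has variance at most $K/p$ given $\Omega_2$. By symmetry, its mean given $\Omega_2$ depends only on $y_i$. Therefore
$$\mathbb E\big[\|\Pi_YV\|^2\mid\Omega_2,a(0)\big]\le n\Big(\frac Kp+m^2\Big),\qquad m=\mathbb E\Big[\frac1n\sum_iV_i\ \Big|\ \Omega_2,a(0)\Big].$$

It remains to bound $m$. Since $V=\partial_\tau F^*$, we have
$$\frac1n\sum_iV_i=\frac1p\sum_j\chi_j,\qquad\chi_j=\partial_\tau\Big(\frac{a_j^*}{n}\sum_i\sigma(z^*_{ij})\Big).$$
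On $\Omega_0$ we have $|\chi_j|\le K$, and $\chi_j$ depends on $a(0)$ only through $a_j(0)$. Exchanging the inputs of the two classes preserves $\Omega_0$ and the law of $\Gamma$, and turns $G$ into $-G$. If we also flip the sign of $a_j(0)$, the free neuron becomes $(-a_j^*,w_j^*)$ and $\chi_j$ changes sign.

Thus $\mathbb E[\chi_j\mid\Omega_0,a(0)]$ is a bounded odd function of $a_j(0)$. These $p$ variables are independent and centered, and their average is within $K/n$ of $m$. Hence $\mathbb E[m^2]\le K/p$. We conclude by averaging over $a(0)$, integrating in $\tau$ and applying Markov's inequality. ∎

### A.5 Theorems 1 and 2

We first fix three constants, in this order:
$$Q_3=\frac{\sqrt\kappa}{6\Lambda\ell},\qquad\beta=\min\Big(\frac b2,\ \frac{Q_3}{4\Lambda^2\ell C_1(\tau_1+1)}\Big),\qquad3\lambda=\min\Big(\gamma,\ \frac{\beta^3\kappa}{128\,b}\Big).$$
Write $J=J_\beta$. Let $\mathcal G$ be the intersection of $\mathcal I_{b/2}$, $\mathcal I_\beta$ and the event of Lemma 6. It has probability at least $1-3\varepsilon/4$, and it is symmetric for each value of $a(0)$.

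Along the true flow, define
$$m_i(t)=\Big(\frac1{|J|}\sum_{j\in J}\big(z_{ij}(t)-z_{ij}(0)\big)^2\Big)^{1/2},\qquad q_i(t)=\max\Big(\frac{e^{\lambda t}|r_i(t)|}{Q_1},\ \frac{e^{\lambda t}\|\dot z_i(t)\|}{Q_2\sqrt p},\ \frac{m_i(t)}{Q_3}\Big).$$
The constants $Q_1\ge2$ and $Q_2$ are chosen in Step 3, and the constants of Steps 1 and 2 do not depend on them. Let $T\in[0,\infty]$ be the first time at which $\max_iq_i\ge3$ or $\min_{j\in J}|a_j|\le\beta/4$.

Steps 1 to 4 take place on $\mathcal G$, for $t\le T$. There we have
$$\|R\|_\infty\le3Q_1e^{-\lambda t},\qquad\max_im_i\le3Q_3,\qquad\min_{j\in J}|a_j|\ge\beta/4.$$
These three bounds hold even if $T=0$.

**Step 1: the curvature is bounded below.** For a unit vector $e$, the triangle inequality and Lemma 2 give
$$\Big(\frac1{n|J|}\sum_{j\in J}\|XP_j(t)e\|^2\Big)^{1/2}\ge\sqrt\kappa-\Lambda\ell\max_im_i(t)\ge\frac{\sqrt\kappa}2 .$$
Hence $M\succeq\frac\beta{2b}\cdot\frac{\beta^2}{16}\cdot\frac\kappa4\,I\succeq3\lambda I$. Together with (7), this yields
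$$\|R(t)\|\le2\sqrt n\,e^{-3\lambda t},\qquad\max_j\|\theta_j(t)\|\le K,\qquad3\lambda I\preceq M\preceq KI. \tag{13}$$

**Step 2: comparison with the free flow.** Apply Lemma 3 with $\tilde\Gamma=\Gamma$, $\tilde\theta=\theta^*(\tau(t))$, $\tilde R=c(t)Y$ and $\rho=c(t)$. Its hypotheses hold by Lemma 6. Let $E=R-cY$. Since $\dot c=-c\Phi'$ and $\Phi'=\frac1nY^T\tilde MY$,
$$\dot E=-ME-(M-\tilde M)\tilde R-c\,\Pi_Y\tilde MY.$$
By (9), (10) and (11), Lemma 4 applies to $u$ and $v=\|E\|$, with $f=c\,\|\Pi_Y\tilde MY\|$.

We have $u(0)=0$ and $v(0)=\|\Pi_YF(0)\|\le K\sqrt{n/p}$. By Cauchy–Schwarz and $d\tau=c\,dt$,
$$\int_0^\infty e^{\lambda t}f\,dt\le\Big(\int_0^\infty e^{2\lambda t}c\,dt\Big)^{1/2}\Big(\int_0^{\tau_1}\|\Pi_YM^*Y\|^2d\tau\Big)^{1/2}\le K\sqrt{n/p}.$$
Therefore
$$\|\theta-\tilde\theta\|\le K,\qquad\|E(t)\|\le K\sqrt{n/p}\;e^{-\lambda t}. \tag{14}$$
For a single neuron, (1) gives $\frac d{dt}\|\theta_j-\tilde\theta_j\|\le K\big(c\,\|\theta_j-\tilde\theta_j\|+\|E\|/\sqrt n\big)$. Combining this with (14) and Lemma 6, we obtain
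$$\max_j\|\theta_j-\tilde\theta_j\|\le\frac K{\sqrt p},\qquad\|W\|\le K,\qquad\|S\|\le\|\tilde S\|+\ell\|X\|\,\|W-\tilde W\|_F\le K\sqrt n. \tag{15}$$
For $p$ large, Lemma 5, (11), (14) and (15) now give
$$\frac\beta3\le|a_j(t)|\le2C_1\beta\quad(j\in J),\qquad\int_0^T\frac{\|R\|}{\sqrt n}\,dt\le\tau_1+1. \tag{16}$$
In particular, if $T<\infty$, then $q_i(T)\ge3$ for some $i$.

**Step 3: bounds on average over the examples.** We bound the three terms of $q_i$ in turn.

By (13) and (F4) applied to $e^{\lambda t}R$, we can fix $Q_1$ so that
$$\sum_i\sup_{t\le T}e^{2\lambda t}r_i^2\le nQ_1^2/4.$$

Since $\Pi_YR=\Pi_YE$, equations (6), (14) and (15) give $\|\Pi H\|\le K\sqrt n\,e^{-\lambda t}$. So the true flow satisfies (8) with $\rho=3Q_1e^{-\lambda t}$. Apply (9) to this flow at two nearby times, and use (7) and (13). This gives, almost everywhere,
$$\|\dot Z\|_F+\|\ddot Z\|_F\le K\sqrt{np}\,e^{-3\lambda t},$$
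with $K$ independent of $Q_2$. By (F4) applied to $e^{\lambda t}\dot Z$, we can fix $Q_2$ so that
$$\sum_i\sup_{t\le T}e^{2\lambda t}\|\dot z_i\|^2\le npQ_2^2/4.$$

Finally, (F4), (7), (16) and the choice of $\beta$ give
$$\Big(\frac1n\sum_i\sup_{t\le T}m_i^2\Big)^{1/2}\le\Lambda^2\ell\cdot2C_1\beta\,(\tau_1+1)\le\frac{Q_3}2 .$$
Adding the three bounds,
$$\sum_i\sup_{t\le T}q_i(t)^2\le n. \tag{17}$$

**Step 4: Lipschitz dependence, uniformly in time.** Fix $a(0)$. Let $\zeta,\tilde\zeta\in\mathcal G$ have stopping times $T\le\tilde T$, and apply Lemma 3 to the two true flows with $\rho=3Q_1e^{-\lambda t}$. Condition (8) holds on $[0,\tilde T]$ by Step 3. The condition on the rows $\dot{\tilde z}_i$ holds for $t<\tilde T$ by definition of $\tilde T$. Since
$$\frac d{dt}(R-\tilde R)=-M(R-\tilde R)-(M-\tilde M)\tilde R,$$
Lemma 4 applies with $f=0$. By (9), $u(0)+v(0)\le K\|\zeta-\tilde\zeta\|/\sqrt p$, so the same bound holds for $u(t)+e^{\lambda t}v(t)$. Using (9) once more,
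$$|q_i(t)-\tilde q_i(t)|\le\frac K{\sqrt p}\|\zeta-\tilde\zeta\|\qquad\text{for all }i\text{ and all }t\le T. \tag{18}$$

**Step 5: no example fails first.** Keep $a(0)$ fixed. We show that $\mathbb P(\mathcal G\cap\{T<\infty\})\le2/n$, and we may assume $\mathbb P(\mathcal G)\ge1/n$. Define the deterministic time
$$t_*=\sup\big\{t\ge0:\ \mathbb P(\mathcal G\cap\{T\ge t\})\ge1/n\big\}\in[0,\infty].$$
By continuity of measure, the symmetric set $\Omega=\mathcal G\cap\{T\ge t_*\}$ has probability at least $1/n$, and $\mathbb P(\mathcal G\cap\{T>t_*\})\le1/n$.

For each $i$, consider the two sets
$$A_i=\Omega\cap\Big\{\sup_{t\le t_*}q_i(t)\le2\Big\},\qquad B_i=\mathcal G\cap\{T\le t_*,\ T<\infty,\ q_i(T)\ge3\}.$$
Lemma 1 and (17) give $\mathbb P(A_i)\ge1/(2n)$. If $\zeta\in B_i$ and $\tilde\zeta\in A_i$, then $T\le\tilde T$, and (18) at time $T$ gives $\|\zeta-\tilde\zeta\|\ge\sqrt p/K$. By (F1), $\mathbb P(B_i)\le2ne^{-p/K}$. By the end of Step 2, the sets $B_i$ cover $\mathcal G\cap\{T\le t_*,\ T<\infty\}$. Hence, for $C$ large enough,
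$$\mathbb P(\mathcal G\cap\{T<\infty\})\le\frac1n+2n^2e^{-p/K}\le\frac2n.$$

**Conclusion.** Averaging over $a(0)$, the event $\mathcal G\cap\{T=\infty\}$ has probability at least $1-\varepsilon$. On this event (13) holds for all $t$, so $6\lambda\le\mu(t)\le K$ and $L\le2e^{-6\lambda t}$. By (7) the trajectory has finite length, so it converges to a network with zero loss. This proves Theorem 1. Theorem 2 follows from (14) and (15). ∎

### A.6 Other results

*Proof of Corollary 1.* Let $\Xi=(\xi_1,\dots,\xi_n)$, so that $v=\Xi Y$. Let $O\in\mathbb R^{d\times(d+1)}$ be a measurable function of $v$ whose rows form an orthonormal basis of $v^\perp$. In this basis, the constrained flow is (1) with $X=O\Xi=O\Xi\Pi_Y$. The Gaussian matrix $\Xi\Pi_Y$ is independent of $v$. Given $v$, the matrix $X$ therefore has the law of $\Gamma\Pi_Y$, and Theorem 1 applies. ∎

*Proof of Proposition 1.* In this proof, the constants $c_1,c_2,\dots$ and $C'$ depend only on $\alpha$ and $\sigma$. The initial bound follows from Lemma 2. At an interpolator,
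$$1=\frac1p\sum_ja_jG(w_j)\le\frac{\Lambda\ell}p\sum_j|a_j|\,\|w_j\|,$$
which gives the second bound.

For the last claim, we first bound the initial gradients from below. Let $w=w_j(0)$. The component of $\Gamma$ orthogonal to $w$ is independent of $X^Tw$. Except with probability $e^{-\Omega(d)}$, we thus have
$$\|\nabla G(w)\|\ge\frac{\sqrt d}{2n}\,\big\|\Pi_Y\big(Y\odot\sigma'(X^Tw)\big)\big\|.$$
The norm on the right is $\sqrt n$ times the empirical standard deviation of the entries of $\sigma'(X^Tw)$. With high probability, for all $j$, we have $\|w\|=s+o(1)$ and $\|X^Tw-\Gamma^Tw\|=o(\sqrt n)$. By Hoeffding's inequality, this standard deviation then converges, uniformly in $j$, to that of $\sigma'(sg)$ with $g\sim\mathcal N(0,1)$. For small $s$, the latter is at least $s|\sigma''(0)|/2$. Hence $\|\nabla G(w_j(0))\|\ge c_1s$ for all $j$, with probability at least $1-\varepsilon$.

Since $G(0)=0$ and $\nabla G(0)=0$, a free neuron has speed at most $C'\|\theta_j^*\|^2$. For a small constant $c_2$, it therefore moves by at most $C'c_2s$ during $[0,c_2/s]$. On this interval, $\|\nabla G(w_j^*)\|\ge c_1s/2$ and $\Phi\le C's^3<1$. By (11), $\tau(\infty)>c_2/s$.

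Now take $j\in J_{s/2}$, a set of at least $p/4$ neurons. By Lemma 5, $a_j^*$ keeps its sign and $|a_j^*|\ge s/4$ up to time $\tau(\infty)$. Since $\partial_\tau G(w_j^*)=a_j^*\|\nabla G(w_j^*)\|^2$, the value $G(w_j^*)$ changes by at least $c_3s^2$ between times $0$ and $\tau(\infty)$.

A displacement of length $\Delta$ from $w_j(0)$ changes $G$ by at most $C'(s+\Delta)\Delta$. So the hidden weight of the free neuron moves by at least $c_4s$. By Theorem 2, the true neuron ends within $K/\sqrt p$ of the free one. This proves the claim for $p$ large enough, since $\|w_j(0)\|\le3s$. ∎
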